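\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\im}{{\mathrm i}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\begin{document}
\title{D-Stability Thresholds for Decentralized Adaptive Stabilization of Nonlinear Time-Delayed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study for which input matrices the decentralized gain tuning rule of Kawano and Sun stabilizes all unknown nonlinear time-delayed networks whose drift grows at most linearly. Their theorem requires column diagonal dominance. We first bound the transients of a robustly D-stable set of matrices, uniformly over all positive diagonal gains. We then show that robust D-stability is enough for the same rule to drive the state to zero with convergent gains. The admitted delays include all bounded measurable ones and all those whose derivative is at most $d<1$. Conversely, D-stability is necessary if the rule is to succeed for all such networks and all tuning parameters. Hence, among constant input matrices, the largest open set on which the rule succeeds is the interior of the D-stable matrices. For delay-free networks, D-stability itself is necessary and sufficient, and a seven-node example shows that one constant delay can destroy this sufficiency.
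\end{abstract}

\section{Introduction}
A simple way to control an unknown network is to let every node raise its own feedback gain for as long as its own state is nonzero. The nodes do not coordinate, so their gains can become very different. When the input of one node also acts on other nodes, this imbalance can cause instability. The available guarantee for nonlinear time-delayed networks~\cite{KS:25} avoids the difficulty by asking each input to act more strongly on its own node than on all the others together, in a weighted sense. Here, we determine how much input coupling the same controller actually tolerates.

\subsubsection*{Literature Review}
With one centralized adaptive gain, a Hurwitz condition on the input matrix is enough for linear plants~\cite{BW:84}. Decentralized adaptive schemes such as~\cite{GS:89,SFF:15} treat subsystems that interact through their states, each input entering a single subsystem. For coupled inputs, Sun, Rantzer, Li, and Robertsson~\cite{SRL:21} have proved convergence of local gain adaptation for linear delay-free networks under generalized diagonal dominance. They have also shown that a Hurwitz condition does not ensure stability under large unequal gains. Kawano and Sun~\cite[Theorem IV.2]{KS:25} have extended the convergence result to nonlinear networks with bounded Jacobians, a bounded column diagonally dominant input matrix, and delays whose derivatives are at most $d<1$. This is the closest result to ours. Related local adaptation laws have been analyzed for epidemic networks by means of positivity~\cite{WYA:23}, and for synchronization by means of diagonal Lyapunov matrices of grounded Laplacians~\cite{SSN:26}.

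For constant gains, the natural notion is D-stability: a matrix is D-stable if it remains Hurwitz under every positive diagonal scaling. This property and its robust version~\cite{Hartfiel:80,Abed:86} are classical in multiparameter singular perturbation theory~\cite{KK:79,Abed:86}. Recently, Casasanta and Simpson-Porco~\cite{CS:26} have characterized robust D-stability of one matrix through Lyapunov equations, with an application to fixed low-gain integral control of stable linear plants. These results do not treat gains generated by the state. To our knowledge, D-stability has not previously been identified as the threshold for local gain adaptation.

\subsubsection*{Contribution}
We keep the tuning rule of~\cite{KS:25} unchanged and consider drifts of at most linear growth. The input matrix may depend on time and on present and past states, so our conditions are imposed on a compact convex set $\cB$ containing its values. The results are the following.
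\begin{itemize}
\item If $\cB$ is robustly D-stable, the rule makes the state converge to zero and the gains converge to finite values. This contains \cite[Theorem IV.2]{KS:25}. It also covers row dominant matrices, diagonally stable matrices, matrices having neither property, and arbitrary bounded measurable delays.

\item If $\cB$ is not D-stable, the rule fails for some tuning parameters and some linear time-varying delay-free network. Thus, robust D-stability is necessary and sufficient for a guarantee that holds for all tuning parameters and survives small errors in the input matrix.

\item If $\cB$ is only D-stable, the rule still succeeds for delay-free networks, and along every bounded solution of a delayed network. However, there is a D-stable matrix for which it fails on a network with one constant delay.
\end{itemize}
Two arguments replace the dominance-based Lyapunov functions. One is a transient bound that does not depend on the ratios of the gains. The other shows that, in the two situations of the last item, the smaller gains must catch up with the larger ones.

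\subsubsection*{Organization}
Section~\ref{sec:PF} specifies the networks and the tuning rule. Section~\ref{sec:DS} introduces D-stable sets and the transient bound. Section~\ref{sec:DAS} contains the main results, and Section~\ref{sec:EX} gives examples. The proofs are collected in the appendices.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\one$ for a vector of ones. The set of $n\times n$ diagonal matrices with positive diagonal entries is $\cD$. The $i$th diagonal entry of $D\in\cD$ is $D_i$, and $D_{\min}:=\min_iD_i$. Throughout, $\cB\subset\bR^{n\times n}$ is nonempty, compact, and convex, and
\begin{align*}
\beta:=\max_{B\in\cB}\|B\|,\quad
\cB_\varepsilon:=\{B+\Delta: B\in\cB,\ \|\Delta\|\le\varepsilon\}.
\end{align*}
Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

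\section{Problem Formulation}\label{sec:PF}
We consider $n$ nodes with scalar states $x_i$ and local feedback $u_i=k_i(t)x_i$. With $K:={\rm diag}\{k_1,\dots,k_n\}$, the closed loop is
\begin{align}\label{eq:sys}
\dot x(t)&=f(t,\bx(t))+B(t,\bx(t))K(t)x(t),\quad t\ge0,\\
\bx(t)&:=(x(t),x(t-T_1(t)),\dots,x(t-T_r(t))).\nonumber
\end{align}
The initial function is bounded and continuous on $(-\infty,0]$. We call the network \emph{delay-free} if $r=0$. The gains follow the rule of~\cite{KS:25},
\begin{align}\label{eq:gain}
\dot k_i(t)=\min\{a_i,b_i|x_i(t-\tau_i)|\},\quad k_i(0)\ge0,
\end{align}
whose \emph{tuning parameters} are $a_i,b_i>0$ and $\tau_i\ge0$. We put $\bar a:=\max_ia_i$. The measurement delays $\tau_i$ are allowed also for delay-free networks.

\begin{secasm}\label{asm}
The network has the following properties.
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item The maps $f(t,\by)$ and $B(t,\by)$ are measurable in $t$ and locally Lipschitz in $\by$, uniformly for $t$ in bounded sets.
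\item There is $L\ge0$ such that $|f(t,\by)|\le L|\by|$ and $B(t,\by)\in\cB$ for all $(t,\by)$.
\item Each $T_\ell:[0,\infty)\to[0,\infty)$ is measurable, and there are $d\in[0,1)$ and $h\ge0$ such that
\begin{align}\label{eq:delay}
T_\ell(t)-T_\ell(s)\le d(t-s)+h
\end{align}
for all $t\ge s\ge0$.\red
\end{enumerate}
\end{secasm}

None of $f$, $B$, $\cB$, $L$, and $T_\ell$ is known to the nodes. The drifts in~\cite{KS:25} vanish at the origin and have bounded Jacobians, so they have linear growth. The delays in~\cite{KS:25}, which may be unbounded, satisfy~\eqref{eq:delay} with $h=0$. Every bounded measurable delay satisfies~\eqref{eq:delay} with $d=0$.

We call $\cB$ \emph{admissible} if $x(t)\to0$ and every $k_i(t)$ has a finite limit, for all networks satisfying Assumption~\ref{asm} with this $\cB$, all tuning parameters, and all initial conditions.

\begin{secprob}\label{prob}
Find necessary conditions and sufficient conditions for admissibility of $\cB$.\red
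\end{secprob}

\section{Uniform Transient Bounds for\\ Robustly D-Stable Sets}\label{sec:DS}
In this section, we remove the drift and freeze the gains. This leaves
\begin{align}\label{eq:lin}
\dot\xi(t)=B(t)D\xi(t),\quad D\in\cD,
\end{align}
where $B(\cdot)$ is measurable. Its transition matrix is denoted by $\Phi_D(t,s)$.

\begin{secdefn}\label{def:D}
The set $\cB$ is called
\begin{itemize}
\item \emph{D-stable} if for each $D\in\cD$ there are $R_D,c_D>0$ such that
$\|\Phi_D(t,s)\|\le R_De^{-c_D(t-s)}$ for all $t\ge s$ and all measurable $B(\cdot)$ with values in $\cB$;
\item \emph{robustly D-stable} if $\cB_\varepsilon$ is D-stable for some $\varepsilon>0$.\red
\end{itemize}
\end{secdefn}

For $\cB=\{B\}$, the first property is ordinary D-stability of $B$. The definition involves only constant $D$ and asks for no uniformity in $D$. The next proposition connects it with familiar conditions. Items I)--III) use standard Lyapunov functions, and item IV) can also be deduced from \cite[Theorem 1]{CS:26}.

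\begin{secprop}\label{prop}
The set $\cB$ is robustly D-stable in each of the following cases:
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item (column dominance) there are $c,v_1,\dots,v_n>0$ with
$v_jB_{j,j}+\sum_{i\ne j}v_i|B_{i,j}|\le-cv_j$ for all $j$ and $B\in\cB$;
\item (row dominance) there are $c,w_1,\dots,w_n>0$ with
$B_{i,i}w_i+\sum_{j\ne i}|B_{i,j}|w_j\le-cw_i$ for all $i$ and $B\in\cB$;
\item (diagonal stability) there are $c>0$ and $P\in\cD$ with $PB+B^\top P\preceq-cI$ for all $B\in\cB$;
\item $\cB=\{B\}$, where $B$ is an interior point of the set of D-stable matrices.
\end{enumerate}
\end{secprop}
\begin{IEEEproof}
See Appendix~\ref{app:prop}.
\end{IEEEproof}

The ratios of adaptive gains are not known in advance, so we need a bound whose constant does not depend on $D$. Our first result says that robustness alone provides one.

\begin{secthm}\label{thm:unif}
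Suppose that $\cB_{2\varepsilon}$ is D-stable, where $\varepsilon>0$, and let
$R:=\bigl(e\,n^{5/2}(1+\beta/\varepsilon)\bigr)^n$. Then,
\begin{align}\label{eq:unif}
\|\Phi_D(t,s)\|\le Re^{-\varepsilon D_{\min}(t-s)}
\end{align}
for all $D\in\cD$, all $t\ge s$, and all measurable $B(\cdot)$ with values in $\cB$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:unif}.
\end{IEEEproof}

The proof starts from the usual Lyapunov norm of a linear inclusion~\cite{MP:89}, on whose shape we have no prior information. Robustness forces trajectories to cross its level sets at an angle bounded away from zero, and we show that this limits the overshoot. The viewpoint is borrowed from length estimates for steepest descent curves~\cite{MaP:91}.

\section{Decentralized Adaptive Stabilization}\label{sec:DAS}
We now return to Problem~\ref{prob}. We first give a sufficient condition and its converse, and then examine the sets that lie between them.

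\subsection{Main Results}
The following is the main theorem of this paper.

\begin{secthm}\label{thm:main}
Let Assumption~\ref{asm} hold with a robustly D-stable $\cB$. Then, for all tuning parameters and initial conditions, the closed loop \eqref{eq:sys}, \eqref{eq:gain} has the following properties:
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item there is a unique solution, and it is defined on $[0,\infty)$;
\item $\sum_{m=0}^\infty\max_{t\in[m,m+1]}|x(t)|<\infty$; in particular, $|x|$ is integrable and $x(t)\to0$;
\item every $k_i(t)$ converges to a finite limit.
\end{enumerate}
Item I) holds without any stability condition on $\cB$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

To recover \cite[Theorem IV.2]{KS:25}, shift the initial time to zero and let $\cB$ be the closed convex hull of the values of the input matrix. The inequalities in item I) of Proposition~\ref{prop} define a closed convex set, so they pass to $\cB$. Items II)--IV) give further classes for the same controller. The next theorem shows that little room remains.

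\begin{secthm}\label{thm:nec}
Suppose that $\cB$ is not D-stable. Then, there are $a_1,\dots,a_n>0$ with the following property. For any $b_i>0$, $\tau_i\ge0$, and $k_i(0)\ge0$, there are bounded measurable $A(\cdot)$ and measurable $B(\cdot)$ with values in $\cB$ such that
\begin{align*}
\dot x=A(t)x+B(t)K(t)x
\end{align*}
with~\eqref{eq:gain} has a solution along which $|x(t)|\to\infty$ and $k_i(t)\to\infty$ for every $i$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

\subsection{Boundary Cases}
It remains to consider sets that are D-stable but not robustly so. Theorem~\ref{thm:unif} does not apply to them, and their transients can be arbitrarily large when the gains are unbalanced. The tuning rule, however, works against imbalance. If the small gains were raised to the level of the large ones, D-stability would give fast decay. The actual system differs from that one only through the states of the low-gain nodes. These states must therefore be active whenever decay fails, and so the small gains increase. This leads to the following result.

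\begin{secthm}\label{thm:bd}
Let Assumption~\ref{asm} hold with a D-stable $\cB$, and take any solution of \eqref{eq:sys}, \eqref{eq:gain} with any tuning parameters. Suppose that at least one of the following holds:
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item the network is delay-free;
\item $x$ is bounded on $[0,\infty)$.
\end{enumerate}
Then, $x(t)\to0$ and every $k_i(t)$ converges to a finite limit.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:bd}.
\end{IEEEproof}

Item II) is automatic in models whose states are population fractions. If both items fail, so can the conclusion. The low-gain nodes may be active only in short, very large bursts, to which their saturated rates barely respond, while the delay keeps the other nodes active for a long time after each burst.

\begin{secthm}\label{thm:cex}
Let $S\in\bR^{3\times3}$ be the shift $S(y_1,y_2,y_3)=(0,y_1,y_2)$. The matrix
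\begin{align}\label{eq:B7}
B=\begin{bmatrix}S&I_3&0\\-I_3&-I_3&0\\0&0&-1\end{bmatrix}\in\bR^{7\times7}
\end{align}
is D-stable, but $\{B\}$ is not admissible. Specifically, there are tuning parameters and bounded measurable $A_0(\cdot)$, $A_1(\cdot)$ such that
\begin{align*}
\dot x(t)=A_0(t)x(t)+A_1(t)x(t-1)+BK(t)x(t)
\end{align*}
with~\eqref{eq:gain} has a solution along which $|x(t)|$ and all gains tend to infinity.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:cex}.
\end{IEEEproof}

We can now state three exact answers to Problem~\ref{prob}.

\begin{seccor}\label{cor}
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item The set $\cB_\varepsilon$ is admissible for some $\varepsilon>0$ if and only if $\cB$ is robustly D-stable.
\item The set of matrices $B$ for which $\{B\}$ is admissible has the same interior as the set of D-stable matrices.
\item If only delay-free networks are considered, $\cB$ is admissible if and only if it is D-stable.
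\end{enumerate}
\end{seccor}
\begin{IEEEproof}
By Theorem~\ref{thm:nec}, a set that is admissible, even for delay-free networks only, is D-stable. This gives one direction of each item. If $\cB_{2\varepsilon}$ is D-stable, then $\cB_\varepsilon$ is robustly D-stable and thus admissible by Theorem~\ref{thm:main}, which completes I). Theorem~\ref{thm:main} and item IV) of Proposition~\ref{prop} complete II). Theorem~\ref{thm:bd} completes III).
\end{IEEEproof}

\begin{secrem}
The necessity statements concern the rule~\eqref{eq:gain} with arbitrary tuning parameters. They do not exclude success with specially chosen parameters or with another controller. For delayed networks, we do not decide admissibility of every D-stable set that is not robustly D-stable.\red
\end{secrem}

\section{Examples}\label{sec:EX}
We first consider the strongly coupled input matrix
\begin{align*}
B=-\begin{bmatrix}1&2&0\\0&1&5\\-3&-7&1\end{bmatrix}.
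\end{align*}
No weights make it row or column dominant, because $|B_{2,3}B_{3,2}|>|B_{2,2}B_{3,3}|$. It is not diagonally stable either. Indeed, the $2\times2$ principal minors of $-(PB+B^\top P)\succ0$ would give
\begin{align*}
P_2>P_1>\tfrac94P_3,\quad 5P_2-7P_3<2\sqrt{P_2P_3}.
\end{align*}
The first relation gives $\sqrt{P_2/P_3}>3/2$, and the second gives $\sqrt{P_2/P_3}<7/5$.

On the other hand, the characteristic polynomial of $BD$ is $s^3+c_1s^2+c_2s+c_3$ with
\begin{align*}
c_1&=D_1+D_2+D_3,\quad c_3=6D_1D_2D_3,\\
c_2&=D_1D_2+D_1D_3+36D_2D_3.
\end{align*}
Since $c_1c_2\ge36D_1D_2D_3>c_3$, it is Hurwitz. We have used only that the principal minors of $-B$ are positive and that the product of those indexed by $\{1\}$ and $\{2,3\}$ exceeds $\det(-B)$. Both facts persist near $B$; see~\cite{Cain:76} for the general $3\times3$ criterion. Hence, item IV) of Proposition~\ref{prop} and Theorem~\ref{thm:main} apply, whereas the results of \cite{SRL:21,KS:25} do not.

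Next, we revisit the SIS epidemic network studied in~\cite{KS:25}, now with a separate time-varying delay on each link:
\begin{align*}
\dot x_i(t)=(1-x_i(t))\sum_{j=1}^nc_{i,j}x_j(t-T_{i,j}(t))-k_i(t)x_i(t).
\end{align*}
Here, $c_{i,j}\ge0$ and the initial function takes values in $[0,1]^n$. In the infection term, replace every state by its projection onto $[0,1]$. The modified model has a drift of linear growth and $\cB=\{-I\}$. It satisfies $\dot x_i\ge-k_ix_i$, and $\dot x_i\le0$ when $x_i\ge1$. Its solution thus stays in $[0,1]^n$ and solves the original model. By Theorem~\ref{thm:main}, the rule~\eqref{eq:gain} eliminates the epidemic with finite gains for all bounded measurable delays $T_{i,j}$. These include the sawtooth delays caused by periodic sampling, which violate the derivative bound in~\cite{KS:25}.

\section{Conclusion}
For networks with drift of linear growth and delays satisfying~\eqref{eq:delay}, we have replaced diagonal dominance in the theorem of Kawano and Sun by robust D-stability, without changing the controller. This condition is exact for guarantees that hold for all tuning parameters and tolerate small errors in the input matrix. For delay-free networks, D-stability is exact even without a robustness margin, and we have shown that this equivalence does not extend to delayed networks. The complete classification of the delayed boundary cases and the dual output feedback problem are not addressed here.

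\appendices
\section{Proof of Proposition~\ref{prop}}\label{app:prop}
(Items I)--III))
For small $\varepsilon>0$, the assumed inequalities hold on $\cB_\varepsilon$ with $c/2$ in place of $c$. Fix $D\in\cD$, let $B(t)\in\cB_\varepsilon$ in~\eqref{eq:lin}, and put $u:=D\xi$. Then, $\dot\xi=B(t)u$ and $\dot u=DB(t)u$. The functions $V=\sum_iv_i|\xi_i|$ in case I) and $V=\max_i|u_i|/w_i$ in case II) satisfy $\dot V\le-(c/2)D_{\min}V$. In case III), $V=\xi^\top PD\xi$ satisfies $\dot V=u^\top(PB+B^\top P)u\le-(c/2)|u|^2$. Each estimate gives the required exponential bound.

(Item IV))
Let $B_\alpha$ be the principal submatrix with index set $\alpha$. Every $B'$ near $B$ is D-stable, so $\det(E-B')>0$ for all $E\in\cD$. Divide by $\prod_{j\notin\alpha}E_j$, and let $E_j\to\infty$ for $j\notin\alpha$ and $E_j\to0$ for $j\in\alpha$. This shows that all principal minors of $-B'$ are nonnegative. Taking $B'=B+\eta I$ with small $\eta>0$ and expanding in principal minors, we get
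\begin{align}\label{eq:P}
\det(-B_\alpha)=\det(\eta I-B'_\alpha)\ge\eta^{|\alpha|}>0.
\end{align}

We claim that $\Gamma:=\sup_{E\in\cD}\|(\im E-B)^{-1}\|$ is finite, where $\im^2=-1$. Otherwise, there are $E^\nu\in\cD$ and complex unit vectors $v^\nu$ with $(\im E^\nu-B)v^\nu\to0$. Along a subsequence, $v^\nu\to v$ and each $E^\nu_j$ has a limit in $[0,\infty]$. Let $\alpha$ be the set of indices with a finite limit. Let $E$ be the diagonal matrix having these limits on $\alpha$ and zeros elsewhere. Then, $v_j=0$ for $j\notin\alpha$, so $\alpha\neq\emptyset$ and $p(s):=\det(sE_\alpha-B_\alpha)$ vanishes at $s=\im$. By~\eqref{eq:P}, $p\not\equiv0$. For small $\eta>0$, the matrix $B':=B+\eta E$ is D-stable, and
\begin{align*}
\frac{\det(sE^\nu-B')}{\prod_{j\notin\alpha}E_j^\nu}\to s^{n-|\alpha|}p(s-\eta)
\end{align*}
locally uniformly in $s$. The limit vanishes at $\eta+\im$. By Hurwitz's theorem on zeros, $B'(E^\nu)^{-1}$ has an eigenvalue with positive real part for large $\nu$. This contradiction proves the claim.

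The transfer function from $w$ to $u=D\xi$ in $\dot\xi=BD\xi+w$ is $(sD^{-1}-B)^{-1}$. It is stable. By the claim, conjugation, and continuity at $s=0$, its $H_\infty$ norm is at most $\Gamma$. If $\varepsilon\Gamma<1$, the small-gain theorem in its quadratic form~\cite{KPZ:90} gives a common strict quadratic Lyapunov function for all feedbacks $w=\Delta(t)u$ with $\|\Delta(t)\|\le\varepsilon$. Thus, $\cB_\varepsilon$ is D-stable.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}
Fix $D\in\cD$, take $s=0$ without loss of generality, and put $\gamma:=1+\beta/\varepsilon$. If $\xi\ne0$ solves~\eqref{eq:lin} with $B(t)\in\cB$, then $z(t):=e^{\varepsilon D_{\min}t}\xi(t)$ solves~\eqref{eq:lin} with the matrix $B(t)+\varepsilon D_{\min}D^{-1}\in\cB_\varepsilon$. It suffices to show $|z(t)|\le R|z(0)|$.

(Step 1: an angle condition)
Define $N(\zeta):=\sup|\Phi_D(t,0)\zeta|$, the supremum being over $t\ge0$ and all measurable $B(\cdot)$ with values in $\cB_{2\varepsilon}$. This is finite by D-stability, and it is a norm. By concatenation, $N(e^{BDt}\zeta)\le N(\zeta)$ for $B\in\cB_{2\varepsilon}$ and $t\ge0$.

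Let $\zeta\ne0$, and let $p$ be a subgradient of $N$ at $\zeta$. Thus, $p^\top\zeta=N(\zeta)$ and $|p^\top\eta|\le N(\eta)$ for all $\eta$. It follows that $p^\top e^{BDt}\zeta\le p^\top\zeta$, and hence $p^\top BD\zeta\le0$, for all $B\in\cB_{2\varepsilon}$. For $B\in\cB_\varepsilon$, apply this to $B+\varepsilon p(D\zeta)^\top/(|p||D\zeta|)$. We obtain
\begin{align*}
p^\top BD\zeta\le-\varepsilon|p||D\zeta|\le-|p||BD\zeta|/\gamma.
\end{align*}
Take a time $t$ at which $z$ satisfies its equation and $N(z)$ is differentiable, and let $p$ be a subgradient at $z(t)$. The function $N(z(\cdot))-p^\top z(\cdot)$ has a minimum at $t$. Therefore,
\begin{align}\label{eq:angle}
\tfrac{d}{dt}N(z)=p^\top\dot z\le-|p||\dot z|/\gamma.
\end{align}
Define
\begin{align*}
\varrho:=\frac{N(z)}{|z|},\quad\mu:=\frac{d}{dt}\ln|z|,\quad\nu:=-\frac{d}{dt}\ln N(z).
\end{align*}
By~\eqref{eq:angle} and $\mu\le|\dot z|/|z|$, we have
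\begin{align}\label{eq:mu}
\nu\ge0,\quad\mu\le\gamma\varrho\nu/|p|,\quad\dot\varrho/\varrho=-\nu-\mu.
\end{align}

(Step 2: the scales of the norm)
John's theorem~\cite{John:48} states that every norm on $\bR^n$ is within a factor $\sqrt n$ of an ellipsoidal norm. Hence, there are orthonormal coordinates and $s_1,\dots,s_n>0$ such that
\begin{align*}
\sum_is_i^2\zeta_i^2\le N(\zeta)^2\le n\sum_is_i^2\zeta_i^2.
\end{align*}
In these coordinates, $|z_i|\le N(z)/s_i$ and $|p_i|\le\sqrt n\,s_i$. Since $p^\top z=N(z)$, some index $i$ satisfies $|p_i||z_i|\ge N(z)/n$. For this index, the bound on $|z_i|$ gives $|p|\ge s_i/n$, and the bound on $|p_i|$ gives $\sqrt n\,s_i|z|\ge N(z)/n$. With~\eqref{eq:mu}, this yields
\begin{align}\label{eq:scale}
\varrho\le n^{3/2}s_i,\quad\mu\le(\gamma n\varrho/s_i)\,\nu.
\end{align}

(Step 3: a bounded correction of $\ln|z|$)
For $u>0$, let $g_i(u):=\min\{1,\gamma nu/s_i\}$ if $u\le n^{3/2}s_i$, and $g_i(u):=0$ otherwise. Put $g:=\max_ig_i$ and $G(\varrho):=\int_0^\varrho g(u)u^{-1}du$. Then,
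\begin{align*}
0\le G\le\sum_{i=1}^n\int_0^\infty\frac{g_i(u)}{u}du=n\bigl(1+\ln(\gamma n^{5/2})\bigr)=\ln R.
\end{align*}
Note that the $s_i$, which depend on $D$, have dropped out. By~\eqref{eq:scale}, at almost every time either $g(\varrho)=1$ or $\mu\le g(\varrho)\nu$. In both cases, $(1-g(\varrho))\mu-g(\varrho)\nu\le0$. The change of variables formula and~\eqref{eq:mu} now give
\begin{align*}
\Bigl[\ln|z|+G(\varrho)\Bigr]_0^t=\int_0^t\bigl((1-g(\varrho))\mu-g(\varrho)\nu\bigr)ds\le0.
\end{align*}
Hence, $|z(t)|\le R|z(0)|$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
(Item I))
By item I) of Assumption~\ref{asm}, the integral form of \eqref{eq:sys}, \eqref{eq:gain} is a contraction in the supremum norm on a short time interval. This gives local existence and uniqueness, and a bounded solution can be continued. As long as the solution exists, $0\le k_i(t)\le k_i(0)+\bar at$, so $|\dot x(t)|\le C(1+t)\sup_{s\le t}|x(s)|$ for a constant $C$. Gronwall's inequality excludes finite escape.

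(An estimate for the delayed terms)
Fix a solution, and write $F(t):=f(t,\bx(t))$ and $B(t):=B(t,\bx(t))$. For integers $m$ and $M$, put
\begin{align*}
X_m:=\max_{[m,m+1]}|x|,\quad F_m:=\sup_{[m,m+1]}|F|,\quad S_M:=\sum_{m=0}^MX_m.
\end{align*}
We show that there is a constant $L_1$ with
\begin{align}\label{eq:amal}
\sum_{m=0}^MF_m\le L_1(1+S_M),\quad\forall M\ge0.
\end{align}
Let $\theta(t):=t-T_\ell(t)$. By~\eqref{eq:delay}, $\theta(t)-\theta(s)\ge(1-d)(t-s)-h$ for $t\ge s$. Thus, for each integer $j$, the set $\{t:\theta(t)\in[j,j+1]\}$ has diameter at most $(1+h)/(1-d)$. It meets at most $3+(1+h)/(1-d)$ of the intervals $[m,m+1]$. Moreover, $\theta(0)-h\le\theta(t)\le t$. Therefore,
\begin{align*}
\sum_{m=0}^M\sup_{[m,m+1]}|x\circ\theta|\le\Bigl(3+\frac{1+h}{1-d}\Bigr)\sum_{j=\lfloor\theta(0)-h\rfloor}^MX_j.
\end{align*}
The terms with $j<0$ are fixed by the initial function. Summing over $\ell$ and using $|F|\le L|\bx|$ proves~\eqref{eq:amal}.

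(Items II) and III))
As in \cite{KS:25,WYA:23}, we treat separately the nodes whose gains do not grow large. Let $\cJ$ be the set of nodes with bounded gain. By~\eqref{eq:gain}, the function $q:=\sum_{j\in\cJ}\min\{1,|x_j|\}$ is integrable on $[0,\infty)$. Hence, the numbers $q_m:=\int_{m-1}^{m+1}q\,dt$ are summable. Also,
\begin{align}\label{eq:q}
\sum_{j\in\cJ}|x_j|\le q\,(1+|x|).
\end{align}
Take $\varepsilon$ and $R$ from Theorem~\ref{thm:unif}. First choose $\kappa>0$ with
\begin{align}\label{eq:kap}
\frac{R}{\varepsilon\kappa}(1+2L_1+2\beta\bar a)\le\frac14.
\end{align}
Then, choose an integer $m_0\ge1$ such that $k_i(m_0)\ge\kappa$ for all $i\notin\cJ$ and
\begin{align}\label{eq:m0}
2R\beta\kappa\sum_{m\ge m_0}q_m\le\frac14.
\end{align}

For $m\ge m_0$, let $D:={\rm diag}\{\max\{k_i(m),\kappa\}\}$. On $[m-1,m+1]$, write the closed loop as $\dot x=B(t)Dx+w$, where
\begin{align*}
w=F+B(t)(K(t)-K(m))x+B(t)(K(m)-D)x.
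\end{align*}
Here, $\|K(t)-K(m)\|\le\bar a$. The diagonal entries of $K(m)-D$ vanish outside $\cJ$ and have modulus at most $\kappa$. By~\eqref{eq:q},
\begin{align*}
|w|\le|F|+\beta\bar a|x|+\beta\kappa q\,(1+|x|).
\end{align*}
Apply variation of constants from time $m-1$ to any $t\in[m,m+1]$. Using~\eqref{eq:unif}, $D_{\min}\ge\kappa$, and $e^{-\varepsilon\kappa}\le1/(\varepsilon\kappa)$, we find
\begin{align*}
X_m&\le\frac{R}{\varepsilon\kappa}\bigl(X_{m-1}+F_{m-1}+F_m+\beta\bar a(X_{m-1}+X_m)\bigr)\\
&\quad+R\beta\kappa q_m(1+X_{m-1}+X_m).
\end{align*}
Sum over $m_0\le m\le M$. By \eqref{eq:amal}, \eqref{eq:kap}, and~\eqref{eq:m0},
\begin{align*}
S_M\le S_{m_0-1}+\tfrac12(1+S_M).
\end{align*}
Thus, $S_M\le2S_{m_0-1}+1$ for all $M$, which is item II). Each $k_i$ is nondecreasing and $\dot k_i(t)\le b_i|x(t-\tau_i)|$, so item III) follows.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
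Choose $D\in\cD$ for which the bound in Definition~\ref{def:D} fails, and set $a_i:=D_i$.

(Step 1: a nondecaying solution)
For each $\Sigma>0$, some solution of~\eqref{eq:lin} with matrices in $\cB$ satisfies $|\xi(0)|=1$ and $|\xi|\ge1/2$ on $[0,\Sigma]$. Otherwise, every solution would lose half of its norm within time $\Sigma$ from any starting time. Its growth in between is at most $e^{\beta\|D\|\Sigma}$, so a uniform exponential bound would follow.

Let $\Sigma\to\infty$. Along a subsequence, the solutions converge locally uniformly by the Arzel\`a--Ascoli theorem, and the matrix functions converge weak-$*$ in $L^\infty$. The limit $\bar B(\cdot)$ takes values in the compact convex set $\cB$. Passing to the limit in the integral equation gives $\dot\xi=\bar B(t)D\xi$ with $|\xi|\ge1/2$ on $[0,\infty)$.

(Step 2: saturating all gains)
For $0\le c\le1/(4\sqrt n)$, define
\begin{align*}
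x(t):=e^t\xi(t^2/2)+ce^{t/2}\one,\quad B(t):=\bar B(t^2/2),
\end{align*}
and let $x(t):=x(0)$ for $t<0$. For $t\ge0$, we have
\begin{align}\label{eq:low}
|x(t)|\ge\tfrac12e^t|\xi(t^2/2)|\ge\tfrac14e^t.
\end{align}
For fixed $t$ and $i$, the set of $c$ with $b_i|x_i(t)|\le a_i$ has length at most $2(a_i/b_i)e^{-t/2}$, which is integrable in $t$. By Fubini's theorem, we can fix $c$ so that $\{t\ge0:b_i|x_i(t)|\le a_i\}$ has finite measure for every $i$. Define $K$ from this $x$ by~\eqref{eq:gain}. Then, $K(t)-tD$ is bounded.

(Step 3: the drift)
The residual $F:=\dot x-B(t)K(t)x$ equals
\begin{align*}
e^t\xi(t^2/2)+ce^{t/2}\bigl(\tfrac12I-tB(t)D\bigr)\one-B(t)(K(t)-tD)x.
\end{align*}
By~\eqref{eq:low}, $|F|/|x|$ is bounded. Hence, $A:=Fx^\top/|x|^2$ is bounded and measurable, and $(x,K)$ is the required solution.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:bd}}\label{app:bd}
We use the notation of Appendix~\ref{app:main}. The solution is global, and~\eqref{eq:amal} holds, since neither fact used stability of $\cB$. The letter $C$ denotes constants that may depend on the solution but not on $t$ or $M$.

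Replace $k_i(t)$ by $k_i(t+\tau_i)$. This changes each gain by at most $a_i\tau_i$, and we absorb the resulting term, of size at most $C|x|$, into $F$. We may thus assume that
\begin{align}\label{eq:nod}
\dot k_i=\min\{a_i,b_i|x_i|\},
\end{align}
that~\eqref{eq:amal} holds, and that $|F|\le L|x|$ in case I), after enlarging $L_1$ and $L$.

Let $\kappa_1(t)\ge\dots\ge\kappa_n(t)$ be the gains in decreasing order, and let $\kappa_{n+1}:=0$. Each $\kappa_p$ is nondecreasing and Lipschitz with constant $\bar a$. Suppose, for a contradiction, that $\kappa_1\to\infty$. We prove by induction on $p=1,\dots,n+1$ that
\begin{align}\label{eq:ind}
\kappa_1(t)\le C(1+\kappa_p(t)),\quad\forall t\ge0.
\end{align}
This is trivial for $p=1$, and for $p=n+1$ it is the desired contradiction. Assume it for some $p\le n$. Then, $\kappa_p\ge\delta\kappa_1>0$ for some $\delta>0$ and all large $t$.

(Step 1: raising the small gains)
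Define
\begin{align*}
\tilde K&:={\rm diag}\{\max\{k_i,\kappa_p\}\},\\
\cJ(t)&:=\{j:k_j(t)<\kappa_p(t)\},\quad\chi(t):=\sum_{j\in\cJ(t)}|x_j(t)|.
\end{align*}
The closed loop becomes
\begin{align}\label{eq:raise}
\dot x=B(t)\tilde K(t)x+w,\quad|w|\le|F|+\beta\kappa_1\chi.
\end{align}
We claim that there are $R\ge1$, $c>0$, and an integer $t_0$ such that the transition matrix $\Psi$ of $B(t)\tilde K(t)$ satisfies
\begin{align}\label{eq:Psi}
\|\Psi(t,s)\|\le R\exp\Bigl(-2c\int_s^t\kappa_1\Bigr),\quad t\ge s\ge t_0.
\end{align}
This follows from the classical freezing argument~\cite{Desoer:69}. By Gronwall's inequality, perturbing the system matrix by at most $\eta$ turns a bound $Re^{-\mu(t-s)}$ into $Re^{-(\mu-R\eta)(t-s)}$. D-stability and a finite covering therefore give $R\ge1$ and $c>0$ with $\|\Phi_D(t,s)\|\le Re^{-4c(t-s)}$ for all $D$ with entries in $[\delta,1]$.

In the time variable $\sigma=\int\kappa_1dt$, the system matrix is $BD$ with $D=\tilde K/\kappa_1$. For large $t$, the entries of $D$ lie in $[\delta,1]$, and $\|dD/d\sigma\|\le2\bar a/\kappa_1^2\to0$. Fix $\Sigma>0$ with $R\le e^{c\Sigma}$. After some time $t_0$, the quantity $R\beta\|D(\sigma)-D(\sigma')\|$ is at most $c$ whenever $|\sigma-\sigma'|\le\Sigma$. On a $\sigma$-interval of length $l\le\Sigma$, the transition matrix then has norm at most $Re^{-3cl}$, which is at most $e^{-2c\Sigma}$ for $l=\Sigma$. Concatenation proves~\eqref{eq:Psi}. We may increase $t_0$ without changing $R$ or $c$.

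By \eqref{eq:raise} and~\eqref{eq:Psi}, $|x|\le y$ on $[t_0,\infty)$, where
\begin{align}\label{eq:y}
\dot y=-2c\kappa_1y+R|F|+R\beta\kappa_1\chi,\quad y(t_0)=R|x(t_0)|.
\end{align}

(Step 2: activity of the low-gain nodes)
If $j\in\cJ(s)$ and $s\le t$, then $k_j(s)\le\kappa_{p+1}(s)\le\kappa_{p+1}(t)$. Since $k_j$ is nonnegative and nondecreasing, its total increase over such times $s$ is at most $\kappa_{p+1}(t)$. Thus,
\begin{align}\label{eq:budget}
\int_{t_0}^t\sum_{j\in\cJ(s)}\dot k_j(s)\,ds\le n\kappa_{p+1}(t).
\end{align}
For $p=n$, the set $\cJ(s)$ is empty and both sides vanish.

(Step 3: the induction step in case I))
Take $t_0$ so large that $c\kappa_1(t_0)\ge RL$. Then, \eqref{eq:y} gives $\dot y\le\kappa_1(-cy+R\beta\chi)$. Let $g(u):=u/(1+u)$. Since $\kappa_1$ is nondecreasing and $|x_j|\le|x|\le y$,
\begin{align*}
\frac{d}{dt}\frac{\ln(1+y)}{\kappa_1}\le\frac{\dot y}{\kappa_1(1+y)}\le-cg(|x|)+R\beta\sum_{j\in\cJ(t)}g(|x_j|).
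\end{align*}
By~\eqref{eq:nod}, $g(|x_j|)\le C\dot k_j$ and $\dot k_i\le Cg(|x|)$. Integrating and using~\eqref{eq:budget}, we get
\begin{align*}
\kappa_1(t)\le C+C\int_{t_0}^tg(|x|)\,ds\le C(1+\kappa_{p+1}(t)).
\end{align*}

(Step 4: the induction step in case II))
For integers $m>t_0$, variation of constants in~\eqref{eq:raise} from time $m-1$ gives
\begin{align*}
X_m\le\frac{R(X_{m-1}+F_{m-1}+F_m)}{2c\kappa_1(t_0)}+R\beta\int_{m-1}^{m+1}\kappa_1\chi\,ds.
\end{align*}
Take $t_0$ so large that $c\kappa_1(t_0)\ge R(1+2L_1)$. Summing and using~\eqref{eq:amal}, we obtain $S_M\le C(1+\int_{t_0}^{M+1}\kappa_1\chi\,ds)$ for $M\ge t_0$. Use~\eqref{eq:amal} again with $M=\lfloor t\rfloor$, and note that $\kappa_1(s+1)\le C\kappa_1(s)$ for $s\ge t_0$. It follows that, for some $C_1>0$,
\begin{align*}
H(t):=\int_{t_0}^t\bigl(|F(s)|-C_1\kappa_1(s)\chi(s+1)\bigr)ds\le C_1
\end{align*}
for all $t\ge t_0$. Integration by parts yields
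\begin{align*}
\int_{t_0}^t\frac{\dot H}{\kappa_1}ds=\frac{H(t)}{\kappa_1(t)}+\int_{t_0}^t\frac{H\dot\kappa_1}{\kappa_1^2}ds\le\frac{C_1}{\kappa_1(t_0)}.
\end{align*}
Hence, $\int_{t_0}^t|F|/\kappa_1\,ds\le C(1+\int_{t_0}^{t+1}\chi\,ds)$. By~\eqref{eq:y},
\begin{align*}
\frac{d}{dt}\frac{y}{\kappa_1}\le-2c|x|+\frac{R|F|}{\kappa_1}+R\beta\chi,
\end{align*}
so $\int_{t_0}^t|x|\,ds\le C(1+\int_{t_0}^{t+1}\chi\,ds)$. Since $x$ is bounded, \eqref{eq:nod} gives $|x_j|\le C\dot k_j$. Also, $\dot k_i\le b_i|x|$. With~\eqref{eq:budget}, we conclude that
\begin{align*}
\kappa_1(t)\le C(1+\kappa_{p+1}(t+1))\le C(1+\bar a+\kappa_{p+1}(t)).
\end{align*}

(Step 5: convergence)
The induction is complete in both cases, so all gains are bounded and converge. By~\eqref{eq:nod}, $\min\{1,|x|\}$ is integrable. It is also Lipschitz, because $|\dot x|\le C|x|$ in case I) and $\dot x$ is bounded in case II). Barbalat's lemma gives $x(t)\to0$.
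\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:cex}}\label{app:cex}
In the ordering $1,4,2,5,3,6,7$ of the nodes, $BD$ is block lower triangular. Its diagonal blocks are $-D_7$ and
\begin{align*}
\begin{bmatrix}0&D_{i+3}\\-D_i&-D_{i+3}\end{bmatrix},\quad i=1,2,3.
\end{align*}
They are Hurwitz, so $B$ is D-stable.

Take $b_i=1$, $\tau_i=0$, and $k_i(0)=0$ for all $i$. Let $a_i=1/4$ for $i=4,5,6$, and $a_i=1$ otherwise. We construct a nowhere vanishing, locally Lipschitz $x$ such that, with $K$ given by~\eqref{eq:gain}, the residual $F:=\dot x-BKx$ satisfies
\begin{align}\label{eq:goal}
|F(t)|\le C(|x(t)|+|x(t-1)|).
\end{align}
This suffices, because with $\bx(t)=(x(t),x(t-1))$ we can take $[A_0\ A_1]:=F\bx^\top/|\bx|^2$. Below, the integer $j$ and the time $t$ are sufficiently large, and constants do not depend on them.

(Step 1: one burst)
Define $\lambda_j:=j^{9/4}$ and
\begin{align*}
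M_j:=\begin{bmatrix}j^3S&jI_3\\-j^3I_3&-jI_3\end{bmatrix},\quad
\rho:=\frac{\lambda_j}{j^3}+\frac{j}{\lambda_j+j}\le2j^{-3/4}.
\end{align*}
Let $z:=(\rho^2,\rho,1)$ and $v_j:=(-(\lambda_j+j)j^{-3}z,\,z)\in\bR^6$, so that $1\le|v_j|\le2$. Direct substitution gives
\begin{align*}
(\lambda_jI-M_j)v_j=-(\lambda_j+j)\,(\rho z-Sz,\,0).
\end{align*}
Since $\rho z-Sz=(\rho^3,0,0)$, this vector has norm at most $16$. Define
\begin{align*}
w_j(s):=\begin{cases}e^{\lambda_js}v_j,&0\le s\le1,\\ e^{M_j(s-1)}e^{\lambda_j}v_j,&1\le s\le4.\end{cases}
\end{align*}
Then, $|\dot w_j-M_jw_j|\le16|w_j|$.

The eigenvalues of $M_j$ are the roots of $s^2+js+j^4$, and all have real part $-j/2$. The strictly triangular part of its Schur form has norm $O(j^3)$. The expansion of the exponential in this part ends at order five, so $\|e^{M_js}\|\le Cj^{15}e^{-js/2}$ for $|s|\le2$. Consequently,
\begin{align}
|w_j(s)|&\ge e^{\lambda_j-2j},&&1\le s\le3,\label{eq:w1}\\
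|w_j(s)|&\le|w_j(s-1)|,&&3\le s\le4.\label{eq:w2}
\end{align}
On the window $W_j:=[j^3,j^3+4]$, put $s:=t-j^3$ and
\begin{align*}
\varphi(t):=\min\{\lambda_js,1,4-s\},\quad u(t):=\varphi(t)w_j(s).
\end{align*}
Outside the windows, let $\varphi=0$ and $u=0$. The term $|\dot\varphi w_j|$ is at most $2e\lambda_j\le t^3$ for $s<1/\lambda_j$. It is at most $|u(t-1)|$ for $s>3$ by~\eqref{eq:w2}, and zero in between. Thus, on $W_j$,
\begin{align}\label{eq:u}
|\dot u(t)-M_ju(t)|\le16|u(t)|+|u(t-1)|+t^3.
\end{align}

(Step 2: slow decay between bursts)
Let $\psi$ be the piecewise linear interpolation of the values $\psi(j^3+1)=j$ and $\psi(j^3+2)=\lambda_j/2$. Then, $|\dot\psi|\le t$ and $e^{\psi(t)}\ge t^3$. Moreover,
\begin{align}\label{eq:psi}
te^{\psi(t)}\le|u(t)|+e^{\psi(t-1)}.
\end{align}
For $t\in[j^3+1,j^3+3]$, this follows from $\psi\le\lambda_j/2$ and~\eqref{eq:w1}. For $t\in[j^3+3,(j+1)^3+1]$, it follows from
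\begin{align*}
\psi(t-1)-\psi(t)=\frac{\lambda_j/2-j-1}{3j^2+3j}\ge\frac{j^{1/4}}{7}\ge\ln t.
\end{align*}

(Step 3: the state and the gains)
Fix a large time $t_*$. For $c\in[0,1]$ and $t\ge t_*$, define
\begin{align*}
x(t):=\bigl(u(t)+ct^2(\one,\varphi(t)\one),\ e^{\psi(t)}\bigr)\in\bR^6\times\bR,
\end{align*}
and let $x(t):=x(t_*)$ for $t<t_*$. Since $e^{\psi}\ge t^3$, we have $|x(t)|\to\infty$ and
\begin{align}\label{eq:size}
|u(t)|+e^{\psi(t)}+t^3\le C|x(t)|.
\end{align}
For fixed $t$, consider the set of $c$ with $|x_i(t)|\le1$. For $i=1,2,3$, it has length at most $2/t^2$. For $i=4,5,6$ and $t$ inside a window, it has length at most $\min\{1,2/(t^2\varphi)\}\le\sqrt2/(t\sqrt\varphi)$. Since $\int_{W_j}\varphi^{-1/2}dt\le7$, the latter bound is integrable over the union of the windows.

By Fubini's theorem, we can fix $c$ so that the following holds outside a set of times of finite measure. Nodes $1,2,3,7$ adapt at their maximal rates at all times, and nodes $4,5,6$ do so inside the windows. Between the windows, $x_4=x_5=x_6=0$. Therefore,
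\begin{align*}
k_i(t)&=t+O(1),&&i=1,2,3,7,\\
k_i(t)&=j+O(1),&&i=4,5,6,\quad t\in W_j.
\end{align*}
In particular, all gains diverge and $\|K(t)\|=O(t)$. On $W_j$, the upper left $6\times6$ block of $BK(t)$ is $M_j+O(1)$.

(Step 4: the residual)
With $K$ fixed, $F$ is linear in $x$, and we estimate the contributions of the three parts of $x$. By~\eqref{eq:u}, the part $u$ contributes at most $C|u(t)|+|u(t-1)|+t^3$. The part containing $c$ contributes $O(t^3)$, because $|\dot\varphi|\le t$. The last component contributes $O(te^{\psi(t)})$, which is controlled by~\eqref{eq:psi}. Together with~\eqref{eq:size}, these bounds prove~\eqref{eq:goal} for large $t$. On the remaining bounded interval, $F$ is essentially bounded and $|x|$ is bounded away from zero, so~\eqref{eq:goal} holds there too.
\hfill\IEEEQED

\end{document}
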